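\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Short Proof of Identification in the\\ Random Rule Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Seror's Random Rule Model, a choice is made by a weighted draw among known decision rules. The weights at a given feature value are identified exactly when a matrix with one column per rule has rank one less than the number of rules. We derive this theorem from one observation: the baseline rule's column is a combination of the others. Deleting it preserves the rank and reduces the theorem to the definition of linear independence. The same observation identifies the gate, for menus of any size, and gives the limit distribution of the two-step estimator.
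\end{abstract}

\section{Introduction}\label{sec:intro}

When people switch among decision rules, their choice frequencies mix the recommendations of those rules. Whether the mixture can be undone is a question of identification. \citet{seror2026a} answers it for the Random Rule Model, in which the rules are known, may abstain, and receive weights that depend on menu features through a softmax gate. A rank condition is necessary and sufficient to recover the relative weights at one feature value (his Theorem~1). If it holds at enough feature values, the gate is globally identified (his Corollary~2 and Theorem~A.1).

This note proves these results under the same hypotheses and in fewer steps. The original proof studies the null space of a restriction matrix $H$ and normalizes last. For sufficiency, it uses rank--nullity to show that the null space is a line, and then orients that line. For necessity, it argues by contraposition: it selects a second independent null vector, perturbs the weights along it, and checks that the result is not proportional to them.

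We normalize first and look at the columns. The existence of a solution says that the baseline column of $H$ is redundant. The rank condition therefore says that the other columns are independent, and so does uniqueness of the solution. No null-space dimension is computed, there is no orientation or proportionality to check, and the two directions are proved together.

The original argument is already elementary, so the saving in the fixed-feature theorem alone is modest. We retain one of its ingredients, that a positive vector stays positive after a small change; Remark~\ref{rem:positive} shows that every proof must use strict positivity somewhere. A further gain is that the same observation supports estimation. The original proof of asymptotic normality uses independence of the non-baseline columns without deriving it, and then applies the delta method to a function of a matrix. Here independence has already been proved, and an exact error formula replaces the matrix delta method.

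\paragraph{Related literature.}
The model, the linear restrictions, the estimator, and the results reproved here are due to \citet{seror2026a}, whose proof is the only earlier one we know for this model. His Appendix~D separates the baseline column in order to define the estimator, once identification has been established. Our contribution is to put that separation first and derive the theory from it. The companion paper \citep{seror2026b} studies the concentration of rule usage and refers to \citet{seror2026a} for identification.

The linear algebra is classical. Rank conditions for identification up to scale go back to the analysis of simultaneous equations \citep{koopmans1950,fisher1959}. We borrow from that literature the practice of setting one coefficient to one and asking for full column rank in the rest, as well as the usual expansion of a least-squares error \citep[see][]{wooldridge2010}. Linear independence is also the criterion of \citet{yakowitz1968} for identifiability of finite mixtures. At a fixed feature value, the choice probabilities are those of the team Bradley--Terry model of \citet{huang2004}, with rules as players. \citet{wu2004} recover class probabilities from pairwise comparisons by solving linear systems.

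\section{Model}\label{sec:model}

We treat binary menus in the text and larger menus in Appendix~\ref{app:general}.

\subsection{Rules and menus}

The library $\mathcal F$ contains $J$ rules. At a menu $A$, each rule recommends Left, recommends Right, or abstains. The known vectors $\kappa^L(A),\kappa^R(A)\in\{0,1\}^J$ mark the rules on each side. A menu is \emph{two-sided} if both vectors are nonzero. Each menu has an observed feature vector $\psi(A)\in\R^d$.

\subsection{Gate and choice probabilities}

At feature value $x$, rule $f$ has weight $\omega_f(x)=\exp(\alpha_f+\beta_f^\top x)$. One of the rules that do not abstain is drawn with probability proportional to its weight. Left is thus chosen with probability
\begin{equation}\label{eq:model}
p(A)=\frac{\kappa^L(A)^\top\omega(x)}{\kappa^L(A)^\top\omega(x)+\kappa^R(A)^\top\omega(x)},
\qquad x=\psi(A).
\end{equation}
This is equation~(7) of \citet{seror2026a}, on which his identification results rest. Only two-sided menus are informative about the weights, and on these $0<p(A)<1$.

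Write $\gamma_f=(\alpha_f,\beta_f^\top)^\top$ and $\theta=(\gamma_f)_{f\in\mathcal F}$. A common shift of the $\gamma_f$ cancels in \eqref{eq:model}. We therefore choose a baseline rule $f_0$, list it first, and call $\theta$ \emph{normalized} if $\gamma_{f_0}=0$. In that case $\omega_{f_0}(x)=1$ for all $x$.

\section{Identification via the Baseline Column}\label{sec:id}

\paragraph{The restriction matrix.}
For a two-sided menu, set
\[
r(A)=\frac{p(A)}{1-p(A)},\qquad h(A)=\kappa^L(A)-r(A)\,\kappa^R(A).
\]
Clearing the denominator shows that \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:linear}
h(A)^\top\omega(x)=0.
\end{equation}
Let $H(x)$ be any matrix whose row space is the span of the $h(A)^\top$ over two-sided menus with $\psi(A)=x$. Its rank is the dimension of that span. The weights compatible with these menus are the strictly positive solutions of $H(x)\omega=0$. Seror's Theorem~1 is the case $H=H(x)$ of the following statement.

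\begin{theorem}[Rule weights at a fixed feature value]\label{thm:fixed}
Let $H$ be a real matrix with $J$ columns, and suppose that $\Omega=\{\omega\in\R^J_{++}:H\omega=0\}$ is nonempty. These conditions are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Omega=\{c\,\omega^\star:c>0\}$ for some $\omega^\star\in\R^J_{++}$;
\item $\rank H=J-1$;
\item exactly one $\omega\in\Omega$ has $\omega_{f_0}=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\Omega$ is a union of positive rays, each with exactly one point at which $\omega_{f_0}=1$, so (i) restates (iii). Take such a point $(1,\eta)$, and write $H=[\,b\ \ B\,]$ with $b$ the baseline column. Then $b=-B\eta$, so
\begin{equation}\label{eq:key}
\rank H=\rank B
\qquad\text{and}\qquad
H\begin{pmatrix}1\\ \eta+v\end{pmatrix}=Bv\quad\text{for all }v\in\R^{J-1}.
\end{equation}
By the first equality, (ii) says that $Bv=0$ has no nonzero solution. By the second, (iii) says that it has no nonzero solution with $\eta+v$ strictly positive. These are the same, because $\eta$ is strictly positive and any solution can be scaled down.
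\end{proof}

The rank condition is thus the absence of multicollinearity in the exact regression of $-b$ on $B$. A dependence among the columns of $B$ is a way to adjust the non-baseline weights without changing any observed odds.

\paragraph{Recovering the gate.}
Log-weights are affine in the features, so it is enough to know them at $d+1$ affinely independent points.

\begin{corollary}[Global identification]\label{cor:global}
Let $p$ be generated by \eqref{eq:model}, and let $x^{(0)},\dots,x^{(d)}$ satisfy:
\begin{enumerate}[label=(G\arabic*),itemsep=0pt]
\item for each $k$, the rows $h(A)^\top$ of some menus with $\psi(A)=x^{(k)}$ form a matrix $H^{(k)}$ of rank $J-1$;
\item the matrix $X$ with rows $(1,x^{(k)\top})$ has rank $d+1$.
\end{enumerate}
Then exactly one normalized $\theta$ generates $p$.
\end{corollary}

\begin{proof}
Let normalized $\theta$ and $\theta'$ both generate $p$. By \eqref{eq:linear}, their weights at $x^{(k)}$ solve $H^{(k)}\omega=0$ with $\omega_{f_0}=1$, so they coincide by (G1) and Theorem~\ref{thm:fixed}. Taking logarithms gives $X\gamma_f=X\gamma'_f$ for every $f$, and (G2) gives $\gamma_f=\gamma'_f$.
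\end{proof}

\paragraph{Redundant features.}
The equality $X\gamma_f=X\gamma'_f$ holds for any list of feature values satisfying (G1). Let $Z$ have one row $(1,\psi(A)^\top)$ for each menu. If the rows of $X$ span those of $Z$, then $\gamma_f$ is identified up to $\ker Z$. This is the effective-dimension form of the corollary used in Seror's application.

\begin{remark}[Strict positivity is needed]\label{rem:positive}
Take four rules and two menus with $p=1/2$, whose rows are $(1,-1,0,0)$ and $(1,-1,1,1)$. The nonzero \emph{nonnegative} solutions form the single ray through $(1,1,0,0)$, but the rank is $2$ rather than $3$. So (i) would not imply (ii) if zero weights were allowed.
\end{remark}

\begin{remark}[One rule at a time]\label{rem:single}
Fix $f\ne f_0$. By \eqref{eq:key} and the same scaling, $\eta_f$ is identified exactly when $Bv=0$ forces $v_f=0$. This means that column $f$ of $B$ is not a combination of the other columns of $B$, the familiar criterion for estimability of one regression coefficient. If it holds at $d+1$ affinely independent feature values, the proof of Corollary~\ref{cor:global} identifies $\gamma_f$, even if (G1) fails at all of them.
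\end{remark}

\section{Estimation and inference}\label{sec:estimation}

Suppose that \eqref{eq:model} holds, with $\theta$ normalized, on finitely many two-sided menus $A_m$. Menu $A_m$ is observed $n_m$ times, and all choices are independent. Let $N=\min_m n_m\to\infty$ with $n_m/N\to\pi_m\in(0,\infty)$. Fix distinct feature values $x^{(1)},\dots,x^{(K)}$, and let \emph{cell} $k$ consist of the menus with feature value $x^{(k)}$. Assume that each cell's matrix $H^{(k)}=[\,b_k\ \ B_k\,]$ has rank $J-1$, and that the matrix $X$ with rows $(1,x^{(k)\top})$ has rank $d+1$. These are the conditions of Theorem~3 in \citet{seror2026a}; his uniform bounds on probabilities and weights follow from finiteness.

Write $\omega(x^{(k)})=(1,\eta^{(k)})$, and $M^+=(M^\top M)^{-1}M^\top$ for a matrix $M$ of full column rank. Form $\hat b_k$ and $\hat B_k$ by replacing $p_m=p(A_m)$ with the sample frequency $\hat p_m$. Seror's estimator is
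\[
\hat\eta^{(k)}=-\hat B_k^+\hat b_k,
\qquad
\hat\gamma_f=(X^\top\hat W_fX)^{-1}X^\top\hat W_f\,\big(\log\hat\eta^{(k)}_f\big)_{k=1}^K
\quad(f\ne f_0),
\]
where $\hat W_f$ converges in probability to a fixed positive definite matrix $W_f$. The estimator may be set arbitrarily when these expressions are undefined.

\begin{theorem}[Limit distribution of the two-step estimator]\label{thm:estimator}
Under these conditions:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sqrt N(\hat\eta^{(k)}-\eta^{(k)})\dto\mathcal N(0,V^{(k)})$, independently across cells, where
\[
V^{(k)}=B_k^+\diag\!\left(\frac{R_m^2\,p_m}{\pi_m(1-p_m)^3}\right)(B_k^+)^\top,
\qquad R_m=\kappa^R(A_m)^\top\omega(x^{(k)}),
\]
and $m$ ranges over cell $k$.
\item $\sqrt N(\hat\theta-\theta)$ has a centered normal limit. Its covariance block for $f\ne f_0$ is $C_fS_fC_f^\top$, where
\[
C_f=(X^\top W_fX)^{-1}X^\top W_f,\qquad
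S_f=\diag\!\big(V^{(k)}_{ff}/(\eta^{(k)}_f)^2\big)_{k=1}^K.
\]
\item $\sqrt N(\tau(\hat\theta)-\tau(\theta))$ has a centered normal limit for every continuously differentiable $\tau$.
\end{enumerate}
In particular, all of these estimators are consistent.
\end{theorem}

Appendix~\ref{app:estimator} proves this by substituting $b=-B\eta$ into the first-stage error.

\section{Conclusion}

In the Random Rule Model, the baseline column of the restriction matrix is a combination of the other columns, and the coefficients are, up to sign, the unknown weights. Those weights are identified exactly when the other columns are independent. Recovering the gate is then affine interpolation, and estimating the weights is least squares on the same columns.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\numberwithin{equation}{section}

\section*{Appendix}

\section{Menus of Arbitrary Size}\label{app:general}

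Let each menu be a finite set of alternatives, and let $\kappa^i(A)\in\{0,1\}^J$ mark the rules that recommend $i\in A$. The model becomes
\begin{equation}\label{eq:general}
P(i\mid A)=\frac{\kappa^i(A)^\top\omega(\psi(A))}{\sum_{j\in A}\kappa^j(A)^\top\omega(\psi(A))}.
\end{equation}
In each menu, choose a reference alternative $i_0$ with $P(i_0\mid A)>0$, and set
\[
h_i(A)=\kappa^i(A)-\frac{P(i\mid A)}{P(i_0\mid A)}\,\kappa^{i_0}(A),\qquad i\ne i_0.
\]

\begin{theorem}[Global identification with several alternatives]
Let $P$ be generated by \eqref{eq:general}, and let $x^{(0)},\dots,x^{(d)}$ satisfy \textup{(G2)}. Suppose that, for each $k$, the rows $h_i(A)^\top$ of some menus with $\psi(A)=x^{(k)}$ form a matrix $H^{(k)}$ of rank $J-1$. Then exactly one normalized $\theta$ generates $P$.
\end{theorem}

\begin{proof}
Dividing \eqref{eq:general} for $i$ by \eqref{eq:general} for $i_0$ gives $h_i(A)^\top\omega(\psi(A))=0$ for every $\theta$ that generates $P$. The proof of Corollary~\ref{cor:global} applies with this in place of \eqref{eq:linear}, since Theorem~\ref{thm:fixed} allows any matrix.
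\end{proof}

\section{Proof of Theorem~\ref{thm:estimator}}\label{app:estimator}

\begin{proof}
\textbf{Part (i).} Fix a cell and drop its index. Let $r_m$ and $\hat r_m$ be the population and sample odds. By \eqref{eq:key}, $B$ has full column rank. Since $\hat p_m\to p_m\in(0,1)$ in probability, $\hat B$ is defined and has full column rank with probability tending to one, and $\hat B^+\to B^+$ in probability. On that event, $\hat B^+\hat B=I$ and $b+B\eta=0$ give the exact formula
\[
\hat\eta-\eta=-\hat B^+\big[(\hat b-b)+(\hat B-B)\eta\big]=\hat B^+\big(R_m(\hat r_m-r_m)\big)_m .
\]
The variables
\[
\sqrt N(\hat r_m-r_m)=\frac{\sqrt N(\hat p_m-p_m)}{(1-\hat p_m)(1-p_m)}
\]
are independent across $m$. By the central limit theorem and Slutsky's lemma, they have centered normal limits with variances $p_m/[\pi_m(1-p_m)^3]$. Slutsky's lemma now gives the stated limit. Different cells use disjoint samples, so convergence is joint and the limits are independent.

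\textbf{Part (ii).} By (i), all the $\hat\eta^{(k)}_f$ are positive with probability tending to one. The delta method for the logarithm gives a joint centered normal limit for the vectors
\[
u_f=\sqrt N\big(\log\hat\eta^{(k)}_f-\log\eta^{(k)}_f\big)_{k=1}^K,\qquad f\ne f_0,
\]
in which $u_f$ has covariance $S_f$. Since $(\log\eta^{(k)}_f)_{k=1}^K=X\gamma_f$,
\[
\sqrt N(\hat\gamma_f-\gamma_f)=(X^\top\hat W_fX)^{-1}X^\top\hat W_f\,u_f .
\]
The matrix multiplying $u_f$ converges in probability to $C_f$, which proves the claim.

\textbf{Part (iii).} Apply the delta method to (ii).
\end{proof}

\end{document}
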